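# Online Convex Optimization with Switching Cost with One Noisy Gradient: Three Exponents in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm pays convex hitting costs and a linear switching cost, and in each round it sees one function value and one adversarially perturbed gradient. On the line, the competitive ratio is independent of the horizon $T$ whenever the error is smaller than the gradient. We show that in the plane this condition is a critical case with an exponent of its own. For $L$-Lipschitz costs, the optimal deterministic ratio is $LT^{1/2+o(1)}$ if the error is at most a fixed fraction of the gradient, and $\Theta(LT^{2/3})$ if it may exceed the gradient by a fixed factor. In the critical case the ratio lies between $LT^{3/5-o(1)}$ and $LT^{7/11+o(1)}$, and with stale gradients and $L\ge T^{1/10}$ it equals $LT^{3/5+o(1)}$. The upper bound rests on an ordered version of the point–line distance theorem of Cohen, Pohoata and Zakharov, which we prove. Away from the critical case we determine the exponent in every dimension.

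## I. Introduction

In online convex optimization with switching cost (OCO-S) [1], an algorithm starts at $x_0\in\mathbb R^d$, faces convex functions $f_1,\dots,f_T\ge0$, and chooses actions $x_1,\dots,x_T$. It pays

$$\sum_{t=1}^T f_t(x_t)+\|x_t-x_{t-1}\|. \tag{1}$$

The two terms are the hitting cost and the switching cost. The model comes from capacity provisioning, where each coordinate is the amount of one resource.

### A. Prior Work

When $f_t$ is fully known before $x_t$ is chosen, the optimal competitive ratio is $2$ on the line [2], [3]. In dimension $d$ it is $O(d)$ [4], [5], and a matching lower bound was given in [6]. Sellke [5] also observed that one exact value and one exact gradient per round give ratio $O(Ld)$ for $L$-Lipschitz costs with $L\ge1$. Several delayed gradients of strongly convex costs are treated in [7].

Shah, Chandrasekhar and Vaze [8] allow the single gradient to carry an adversarial error of size at most $\alpha$. For $d=1$ and $M$-smooth costs they obtain ratio $O(M+L+\alpha^2)$. Their assumption A4 requires $\alpha$ to be smaller than the magnitude of the true gradient.

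On the line, A4 reveals the sign of the derivative. In higher dimensions it guarantees only an acute angle between the estimate and the gradient. We ask what this guarantee is worth.

The answer involves incidence geometry. Take $n$ points in the unit square, with a line through each, such that every point is at distance at least $\delta$ from all the other lines. In their work on Heilbronn's triangle problem, Cohen, Pohoata and Zakharov [9] proved that $n\le\delta^{-3/2-o(1)}$, using the high–low method [10], [11]. Pohoata [12] showed with number fields that this exponent is sharp. Related configurations are linked to Nikodym sets in [13].

As in [8], algorithms are deterministic. The competitive ratio $\mu_{\mathcal A}$ is the supremum over inputs of $C_{\mathcal A}/C_{\mathsf{OPT}}$, where $\mathsf{OPT}$ minimizes (1) offline.

### B. Our Contributions

Suppose the error is less than $\gamma$ times the norm of the gradient, so that A4 is the case $\gamma=1$. In the plane we prove the following bounds.

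| Noise | Lower bound | Upper bound |
|---|---|---|
| $0<\gamma<1$ | $LT^{1/2}$ | $LT^{1/2}\log T$ |
| $\gamma=1$, stale gradients | $LT^{3/5-o(1)}$ | $\big(LT^{3/5}+(LT)^{7/11}\big)T^{o(1)}$ |
| $\gamma=1$, fresh gradients | $LT^{3/5-o(1)}$ | $LT^{7/11+o(1)}$ |
| $\gamma>1$ | $LT^{2/3}$ | $LT^{2/3}$ |

- For every $L\ge1$, the case $\gamma=1$ is polynomially separated from both of its neighbors. Its stale bounds match when $L\ge T^{1/10}$. For fresh gradients or smaller $L$, a gap remains.
- For $\gamma\ne1$ we find the optimal exponent in every dimension. For $d\ge3$ the bounds match up to constants.
- We show that the bound of [9] still holds when each line has to avoid only the *later* points.

## II. System Model

Actions lie in $K=[0,1]^d$, with the Euclidean norm. The algorithm knows $T$, $L\ge1$ and $\gamma>0$. In round $t$ it receives a *report* at one point $p_t$, consisting of the value $f_t(p_t)$ and a vector $g_t$. The two timings follow settings (a) and (b) of [8].

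(a) **Fresh gradients:** $p_t=x_{t-1}$, and the report arrives before $x_t$ is chosen.

(b) **Stale gradients:** $p_t=x_t$, and the report arrives after $x_t$ is chosen.

In both cases $p_{t+1}$ is chosen from the first $t$ reports.

**A1.** Each $f_t$ is convex and differentiable on $K$, with $\|\nabla f_t\|\le L$ and $\min_K f_t=0$.

**A2.** There is an $\alpha$ such that $\|g_t-\nabla f_t(p_t)\|\le\alpha<\gamma\|\nabla f_t(p_t)\|$ whenever $f_t(p_t)>0$.

Our algorithm does not use $\alpha$, and our lower bounds hold even if $\alpha$ is known. Implied constants may depend on $d$, $\gamma$ and $\varepsilon$, but not on $L$ or $T$. We take $T$ to be sufficiently large.

## III. Algorithm

A report with positive value identifies a set $Z_t$ on which the tangent plane of $f_t$ at $p_t$ is at least $f_t(p_t)$. If $\gamma>1$, take $Z_t=\{p_t\}$. If $\gamma\le1$, the angle between $g_t$ and the gradient is less than $\arcsin\gamma$. We then take $Z_t$ to be the cone with apex $p_t$, axis $g_t$ and half-angle $\arccos\gamma$. At $\gamma=1$ this cone is a ray. In all cases convexity gives

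$$f_t(y)\ge f_t(p_t)-L\operatorname{dist}(y,Z_t)\qquad(y\in K). \tag{2}$$

The algorithm uses (2) to eliminate the places where $\mathsf{OPT}$ could rest for free. Its parameter $k$ is a power of two.

**Algorithm 1: ELIM($k$)**

1. Set $r=0$ and wait at $x_0$.
2. *Reset.* Whenever a report has $f_t(p_t)>2\sqrt d\,Lr$, set $r=f_t(p_t)/(\sqrt d\,L)$ and start a new phase. This rule has priority over the others.
3. *Phase.* Take a cube $S\subseteq K$ of side $r$ containing all points of $K$ within $r/2$ of $x_0$. Let $U$ consist of the centers of its $k^d$ equal subcubes. Until $U$ is empty, repeat the following *query*:
   - Choose $p\in U$ and move there.
   - Wait for a report whose *width* $w=f_t(p)/(2Lr)$ is at least $\sqrt d/k$.
   - Delete from $U$ all points within distance $wr$ of $Z_t$.
4. Repeat phases. After $k$ complete phases with the same $r$, replace $r$ by $\min\{2r,1\}$.

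The points of $U$ are called *survivors*. There are two rules for choosing $p$, which we describe with $S$ rescaled to the unit cube.

**Sweep rule ($\gamma\ne1$).** Make passes $j=0,\dots,\log_2k$. In pass $j$, consider the dyadic cubes of side $2^{-j}$ in depth-first order. Query one survivor in each cube that still has one.

**Depth rule ($\gamma=1$, $d=2$).** Fix $\varepsilon>0$. Put $\ell=\log_2(2k)$ and $n(u)=8C_\varepsilon u^{-3/2-\varepsilon}$, with $C_\varepsilon$ from Theorem 2. Divide the phase into *stages*: a stage that starts with $m$ survivors ends when at most $m/2$ remain.

A survivor $p$ is *deep* if, for every $u\in\{1,\frac12,\dots,\frac1k\}$, every ray from $p$ passes within $u$ of at least $m/(8\ell n(u))$ survivors. Query the deep survivor nearest to the current position.

## IV. Critical Noise Setting

**Theorem 1.** Assume A1 and A2 with $d=2$ and $\gamma=1$. For every $\varepsilon>0$, ELIM with the depth rule and suitable parameters satisfies

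$$\mu_{\rm ELIM}=O\Big(\big(LT^{3/5}+(LT)^{7/11}\big)T^{\varepsilon}\Big)$$

with stale gradients, and $\mu_{\rm ELIM}=O(LT^{7/11+\varepsilon})$ with fresh gradients.

The proof is in Appendix A. The main point is that deep survivors exist. The theorem of [9] does not give this, because it concerns full lines and a report says nothing about the half-line behind $p_t$. We use the following strengthening, proved in Appendix B.

**Theorem 2.** For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. Let $0<\delta\le1$, and let $(x_a,y_a,m_a)\in[0,1]^3$, for $1\le a\le n$, satisfy

$$|y_b-y_a-m_a(x_b-x_a)|\ge\delta\qquad\text{whenever }a<b.$$

Then $n\le C_\varepsilon\delta^{-3/2-\varepsilon}$.

The exponent $3/5$ in Theorem 1 cannot be lowered.

**Theorem 3.** Assume A1 and A2 with $d\ge2$ and $\gamma=1$. For every $\varepsilon>0$ and either timing, every online algorithm has ratio

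$$\Omega\Big(LT^{\frac{2d-1}{2d+1}-\varepsilon}\Big).$$

This holds even if the algorithm is charged only its hitting cost.

Appendix C constructs many hiding places for $\mathsf{OPT}$ such that every point of $K$ lies on a line that comes close to at most one of them. The adversary reports the direction of that line.

The functions used there are $M$-smooth for an $M$ that grows with $T$. In the plane the resulting ratio is $\Omega(L(M/L)^{3/2-\varepsilon})$. Hence the bound $O(M+L+\alpha^2)$ of [8] does not extend to $d=2$.

## V. Non-Critical Noise Settings

Put $\kappa=d-1$ if $\gamma<1$, and $\kappa=d$ if $\gamma>1$.

**Theorem 4.** Assume A1 and A2 with $\gamma\ne1$. For either timing, ELIM with the sweep rule and suitable $k$ has ratio $O(LT^{\kappa/(\kappa+1)})$ if $\kappa\ge2$, and $O(L\sqrt T\log T)$ if $\kappa=1$.

**Theorem 5.** Under the same assumptions, if $\kappa\ge1$, every online algorithm has ratio $\Omega(LT^{\kappa/(\kappa+1)})$.

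The proofs are in Appendices D and E. For $\gamma>1$ the algorithm ignores $g_t$. So, in terms of the exponent, a gradient with any fixed relative error below one saves exactly one dimension.

**Remark 1 (the line).** For $d=1$ and $\gamma\le1$, a variant of the memoryless rule of [2] has ratio at most $4L+2$. Put $s_t=f_t(p_t)/(2L)$ and $p_{t+1}=p_t-s_t\operatorname{sign}(g_t)$. This step heads toward a minimizer without passing it, so round $t$ costs at most $(2L+1)s_t$.

Let $y_t$ be the action of $\mathsf{OPT}$. Either the step brings us $s_t$ closer to $y_t$, or (2) gives $f_t(y_t)\ge s_t$. In both cases

$$s_t\le|p_t-y_t|-|p_{t+1}-y_t|+2f_t(y_t).$$

Summing gives $\sum_t s_t\le2C_{\mathsf{OPT}}$. Thus the terms $M$ and $\alpha^2$ are not needed on the line.

## VI. Conclusions

On the line, a gradient error smaller than the gradient leaves the competitive ratio bounded. In higher dimensions, every fixed relative error forces a deterministic algorithm to lose a power of $T$. The exponent depends on whether a report excludes a cone, a ray or only a point.

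The critical case is not fully settled. In the plane, with fresh gradients or bounded $L$, we have located the exponent only within $[3/5,7/11]$. The critical exponent for $d\ge3$ is also open.

## Appendix A: Proof of Theorem 1

**Lemma 1.** Suppose that in every phase the query widths sum to at most $W$ and the rescaled path has length at most $V$, where $W,V\ge1$. Then the ratio of ELIM($k$) is

- $O(LT/k+LkW+kV)$ with stale gradients;
- $O(LT/k+LkW+LkV)$ with fresh gradients.

*Proof.* Let $y_t$ be the actions of $\mathsf{OPT}$. Consider a complete phase that begins with $\mathsf{OPT}$ at a point $y\in S$. The grid point nearest to $y$ is deleted in some round $t$, by a query of width $w\ge\sqrt d/k$. Then $\operatorname{dist}(y,Z_t)\le\frac32wr$, so (2) gives $f_t(y)\ge Lwr/2$. During the phase $\mathsf{OPT}$ therefore pays at least

$$f_t(y_t)+\|y_t-y\|\ge f_t(y)/L\ge r/(2k). \tag{3}$$

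We claim that $r\le4C_{\mathsf{OPT}}$ at all times. After $k$ phases of side $r$, either $\mathsf{OPT}$ has left $S$ or (3) has applied $k$ times. In both cases $C_{\mathsf{OPT}}\ge r/2$, so doubling preserves the claim. At a reset,

$$f_t(p_t)\le f_t(x_0)+\sqrt d\,Lr\le LC_{\mathsf{OPT}}+f_t(p_t)/2,$$

so the new $r$ is at most $2C_{\mathsf{OPT}}$.

Successive values of $r$ below $1$ at least double, and each is used in at most $k$ phases. By (3), at most $2kC_{\mathsf{OPT}}$ phases are completed with $r=1$. The sum of $r$ over all phases is thus $O(kC_{\mathsf{OPT}})$.

It follows that the values reported at the ends of queries total $O(LkWC_{\mathsf{OPT}})$, and that the total movement is $O(kVC_{\mathsf{OPT}})$. Each waiting round has value $O(LC_{\mathsf{OPT}}/k)$. The values at resets grow geometrically and total $O(LC_{\mathsf{OPT}})$. This proves the stale bound.

With fresh gradients $x_t=p_{t+1}$, and we also use $f_t(p_{t+1})\le f_t(p_t)+L\|p_{t+1}-p_t\|$. ∎

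**Lemma 2.** Throughout each stage of the depth rule, a deep survivor exists.

*Proof.* Consider points in the unit square, with a ray from each, such that every point is farther than $u$ from the other rays. We first show that there are at most $n(u)$ of them.

After a symmetry of the square, at least an eighth of the rays point to the right with slope in $[0,1]$. Order their starting points by abscissa. If $a<b$, the point of line $a$ with the same abscissa as point $b$ lies on ray $a$. So Theorem 2 applies with $\delta=u$ and gives the bound.

Now fix $u$ and put $\theta=m/(8\ell n(u))$. Let $X$ be the set of survivors having a ray that passes within $u$ of fewer than $\theta$ survivors. Fix such a ray for each point of $X$, and join the point to every other point of $X$ within $u$ of that ray.

Each ray contains its own starting point. So if $X$ is nonempty, this graph has average degree less than $2\theta-2$. By Turán's theorem it has an independent set of size at least $|X|/(2\theta)$. Hence

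$$|X|\le2\theta n(u)=m/(4\ell).$$

There are $\ell$ scales, so at most $m/4$ survivors fail to be deep. During the stage there are more than $m/2$ survivors. ∎

We now bound $W$ and $V$. Every query has $u\le w<2u$ for one of the scales $u$, and it then deletes at least $m/(8\ell n(u))$ survivors. A stage therefore has at most $8\ell n(u)$ queries of scale $u$. A phase has at most $2\ell$ stages, so

$$W=O(\ell^2k^{1/2+\varepsilon}).$$

Within a stage the thresholds are fixed, so the set of deep survivors only shrinks. If the step leaving a query point has length $s$, then all later query points of the stage are at distance at least $s$ from it. The starting points of steps of length at least $s$ are thus $s$-separated, and the $j$-th longest step has length $O(j^{-1/2})$. A stage has $O(\ell k^{3/2+\varepsilon})$ queries, so

$$V=O(\ell^2k^{3/4+\varepsilon}).$$

Up to a factor $O(\ell^2k^\varepsilon)$, Lemma 1 bounds the stale ratio by $LT/k+Lk^{3/2}+k^{7/4}$. We choose $k\asymp\min\{T^{2/5},(LT)^{4/11}\}$. The corresponding fresh bound is $L(T/k+k^{7/4})$, and we choose $k\asymp T^{4/11}$. Running the rule with $\varepsilon/2$ in place of $\varepsilon$ absorbs the logarithms. ∎

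## Appendix B: Proof of Theorem 2

The anisotropic boxes, the regularization, and the comparison of a high–low estimate with a count of directions all come from [9]. We make both estimates respect the order. We also replace the selection of scales in [9] by a random walk.

Notation is local to this appendix. Put

$$h_a=y_a-m_ax_a,\qquad E(a,b)=y_b-m_ax_b-h_a.$$

Let $\mathsf P(u)$ be the largest number of pairs $(x_a,y_a)$ in an axis-parallel square of side $u$. Define $\mathsf L(u)$ in the same way for the pairs $(m_a,h_a)$.

**Lemma 3.** Under the hypothesis of Theorem 2, let $\delta\le w\le1$ and

$$\Gamma=\sup_{\delta\le u\le w}u^{-3/2}\sqrt{\mathsf P(u)\mathsf L(u)}.$$

Then

$$\#\{a\le b:|E(a,b)|\le5w\}\lesssim wn\,\Gamma\log(2n)\log(2/\delta).$$

*Proof.* The pairs with $a=b$ contribute $n\le wn\Gamma$. Split the pairs $a<b$ into products $I\times J$, where $I$ and $J$ are the left and right halves of a dyadic block of indices. We have $\sum\sqrt{|I||J|}\lesssim n\log(2n)$. So it suffices to bound the count in one product by $O(w\Gamma\sqrt{|I||J|}\log(2/\delta))$.

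Fix a smooth even $\phi\ge0$ supported in $(-1,1)$, with $\phi\ge1$ on $[-\frac12,\frac12]$. Fix a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[0,1]$ and $\hat\chi$ supported in $[-1,1]$. Write $\mathrm e(z)=e^{2\pi iz}$, and set

$$B(u)=\frac1u\sum_{I\times J}\chi(x_b)\,\phi\Big(\frac{E(a,b)}u\Big)=\int\hat\phi(u\xi)\,S(\xi)\,d\xi,$$

where $S(\xi)=\sum_{I\times J}\chi(x_b)\,\mathrm e(\xi E(a,b))$. The count is at most $10wB(10w)$, and $B(\delta)=0$.

We use a standard mean value estimate. If $N$ points $z$ of the plane have at most $R$ in any square of side $1/\lambda$, then over any square of side $\lambda$,

$$\int\Big|\sum_z\mathrm e(z\cdot\zeta)\Big|^2d\zeta\lesssim\lambda^2NR. \tag{4}$$

This follows by majorizing the indicator of the square by a function with Fourier support in a ball of radius $1/\lambda$, and expanding.

Let $H_\xi(x)=\chi(x)\sum_{a\in I}\mathrm e(-\xi(m_ax+h_a))$. Its Fourier transform is supported in $|\eta|\le|\xi|+1$, and

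$$S(\xi)=\int\hat H_\xi(\eta)\sum_{b\in J}\mathrm e(\eta x_b+\xi y_b)\,d\eta.$$

Restrict to $\lambda\le|\xi|\le2\lambda$, where $\lambda\ge1$. By (4), the squared $L^2(d\eta\,d\xi)$ norm of the sum over $J$ on $|\eta|\le3\lambda$ is $O(\lambda^2|J|\mathsf P(1/\lambda))$. Substituting $\eta=\xi x$, and using (4) with the decay of $\chi$, gives

$$\iint|H_\xi(x)|^2\,dx\,d\xi\lesssim\lambda|I|\,\mathsf L(1/\lambda).$$

By Cauchy–Schwarz and Plancherel,

$$\int_{\lambda\le|\xi|\le2\lambda}|S(\xi)|\,d\xi\lesssim\lambda^{3/2}\sqrt{|I||J|\,\mathsf P(1/\lambda)\mathsf L(1/\lambda)}.$$

The multiplier in $B(10w)-B(\delta)$ is $O(\min\{(w\xi)^2,1,(\delta\xi)^{-2}\})$. In units of $\Gamma\sqrt{|I||J|}$, the dyadic ranges contribute as follows.

- A range with $1/w\le\lambda\le1/\delta$ contributes $O(1)$.
- A range with $\lambda>1/\delta$ contributes $O((\delta\lambda)^{-1/2})$, since $\mathsf P$ and $\mathsf L$ are monotone.
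- A range with $1\le\lambda<1/w$ contributes $O((w\lambda)^{3/2})$, since $\mathsf P(1/\lambda)\lesssim(w\lambda)^{-2}\mathsf P(w)$, and likewise for $\mathsf L$.
- The range $|\xi|\le1$ contributes $O(1)$, since $|S|\lesssim|I||J|$, $w^2|J|\lesssim\mathsf P(w)$ and $w^2|I|\lesssim\mathsf L(w)$.

These contributions sum to $O(\log(2/\delta))$. ∎

**Lemma 4.** Let $N\ge2$. For each pair of integers $i,j\ge0$ with $i+j<N$, fix an integer $s=s(i,j)$ with $1\le s\le N-i-j$. A walk starts at $(0,0)$ and moves from $(i,j)$ to $(i+s,j)$ or $(i,j+s)$ with equal probability, until $i+j=N$. If $\pi(z)$ is the probability that it visits $z$, then

$$\sum_z\pi(z)^2\le1+14N/\log_2N.$$

*Proof.* The sum is the expected number of sites visited by both of two independent walks. Run the two together, always advancing one whose $i+j$ is smallest. They then occupy every common site simultaneously.

Let $Z$ be the difference between their values of $i-j$. A step of size $s$ changes $Z$ by $\pm s$ with a fair sign, and the step sizes sum to $2N$. Define

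$$\Psi(Z)=\sum_{r}\min\{|Z|,r\}\in[0,2N],$$

where $r$ runs over the powers of two from $1$ to $N$. A step from $Z=0$ raises $\Psi$ by at least $\log_2N$.

Any step of size $s$ lowers $\Psi$ by at most $6s$ in expectation. Indeed, the terms with $r\le2s$ total at most $4s$. A term with $r>2s$ is convex on $[Z-s,Z+s]$ unless $\big||Z|-r\big|<s$. This happens for at most two values of $r$, and each such term loses at most $s$.

The expected number of steps from $Z=0$ is therefore at most $(2N+12N)/\log_2N$. Every common site, except possibly a terminal one, is followed by such a step. ∎

We now prove Theorem 2. The points $(x_a,y_a)$ are $\delta/2$-separated, so $n=O(\delta^{-2})$, and we may assume that $\delta$ is small. Fix integers $\tau$ and $N$, to be chosen in terms of $\varepsilon$. Let $Q=\lceil(2/\delta)^{1/N}\rceil$, so that $|E(a,b)|\ge2Q^{-N}$ for $a<b$. Constants may now depend on $\tau$ and $N$. The symbol $\lessapprox$ also hides powers of $\log Q$.

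**Step 1: boxes.** Let $[z]_i$ denote $z$ rounded down to a multiple of $Q^{-i}$. For $i+j\le N$, give index $a$ the label

$$\beta_{i,j}(a)=\big([x_a]_i,\ [m_a]_j,\ [\,y_a-[m_a]_jx_a\,]_{i+j}\big).$$

Two indices lie in the same cell of the partition $\mathcal B_{i,j}$ if their labels $\beta_{i,j'}$ agree for all $j'\le j$. These partitions become finer as $i$ or $j$ grows.

Given $\beta_{i,j}$ and $j'<j$, the number $y-[m]_{j'}x$ lies in an interval of length $2Q^{-i-j'}$. So each value of $\beta_{i,j}$ is shared by at most $3^N$ cells.

A cell $C$ of $\mathcal B_{i,j}$ with label $(\bar x,\bar m,\bar h)$ is rescaled into $[0,1)^3$ by

$$x'=Q^i(x-\bar x),\qquad m'=Q^j(m-\bar m),\qquad y'=Q^{i+j}(y-\bar mx-\bar h).$$

This multiplies $E$ by $Q^{i+j}$. Since $|E|<2$ on $[0,1)^3$, the cells with $i+j=N$ are singletons.

Inside $C$, the label $\beta_{i+s,j}$ records $[x']_s$ and $[y']_s$. The label $\beta_{i,j+s}$ records $[m']_s$ and the position of $y'-[m']_sx'$ in a shifted grid of mesh $Q^{-s}$. This last quantity is within $Q^{-s}$ of $h'=y'-m'x'$. We obtain two facts about the cells inside $C$.

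- **(P)** In a cell of $\mathcal B_{i+s,j}$, the pairs $(x',y')$ lie in a square of side $Q^{-s}$. Any square of that side meets $O(1)$ such cells.
- **(L)** In a cell of $\mathcal B_{i,j+s}$, the pairs $(m',h')$ lie in a $Q^{-s}\times2Q^{-s}$ rectangle. Any square of side $Q^{-s}$ meets $O(1)$ such cells.

**Step 2: regularization.** Let $\mathcal B'_{i,j}$ be the refinement of $\mathcal B_{i,j}$ by the value of $[m]_{j+\tau}$. We pass to $\gtrapprox n$ indices such that, in each partition $\mathcal B_{i,j}$ or $\mathcal B'_{i,j}$, all nonempty cells have the same size up to $\lessapprox$.

To do so, let $g$ be the number of these partitions and put $\Lambda=(\log_22n)^g$. Classify the indices by the dyadic size ranges of their $g$ cells, and keep a class of size at least $n/\Lambda$. If the range for a partition is $[R,2R)$, at most $n/R$ of its cells meet this class. Repeatedly empty any such cell that has fewer than $R/(2g\Lambda)$ indices left. This removes at most $n/(2\Lambda)$ indices in total, and leaves the required set.

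On this set, let $M_{i,j}$ be the largest size of a cell of $\mathcal B_{i,j}$. Let $D_{i,j}$ be the largest number of values of $[m]_{j+\tau}$ in one such cell. Then $n\lessapprox M_{0,0}$, the cells of $\mathcal B'_{i,j}$ have size $\lessapprox M_{i,j}/D_{i,j}$, and

$$Q^\tau\ge D_{0,j}\ge D_{1,j}\ge\dots\ge1.$$

Call $(i,j)$ *exceptional* if $i+j+\tau>N$ or $D_{i+\tau,j}<D_{i,j}/Q$. For fixed $j$, the second condition holds at most $\tau$ times in each residue class of $i$ modulo $\tau$. So there are at most $2\tau^2(N+1)$ exceptional sites.

**Step 3: ordered incidences.** Let $(i,j)$ be non-exceptional, and rescale a cell $C$ of size $M_{i,j}$. Call its subcells in $\mathcal B_{i+\tau,j}$ *point cells*, and its subcells in $\mathcal B_{i,j+\tau}$ *line cells*.

An index $c$ is *central* if at least a quarter of its line cell is $\le c$ and at least a quarter of its point cell is $\ge c$. At least half of $C$ is central.

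The intersection of a point cell and a line cell lies in one cell of $\mathcal B'_{i+\tau,j}$. Hence the number of pairs of a point cell and a line cell that share a central index is

$$\gtrapprox M_{i,j}D_{i+\tau,j}/M_{i+\tau,j}.$$

Each such pair, with central index $c$, gives $\gtrapprox M_{i+\tau,j}M_{i,j+\tau}$ pairs $(a,b)$ with $a\le c\le b$, where $a$ is in the line cell and $b$ is in the point cell. Different pairs of cells give different pairs $(a,b)$. Comparing with $E(c,c)=0$ by (P) and (L) shows that, after rescaling, $|E(a,b)|\le5Q^{-\tau}$.

By (L), $C$ contains $O(Q^\tau D_{i,j})$ line cells, so $M_{i,j+\tau}\gtrsim M_{i,j}/(Q^\tau D_{i,j})$. The number of pairs $(a,b)$ found is therefore

$$\gtrapprox M_{i,j}^2\,Q^{-\tau}D_{i+\tau,j}/D_{i,j}\ \ge\ M_{i,j}^2\,Q^{-\tau-1}.$$

Apply Lemma 3 to $C$ with $w=Q^{-\tau}$ and separation $Q^{i+j-N}$. Round $u$ up to a power $Q^{-s}$, and use (P) and (L). For some $s$ with $\tau\le s\le N-i-j$, we get

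$$M_{i,j}\lessapprox Q\cdot Q^{3(s+1)/2}\sqrt{M_{i+s,j}M_{i,j+s}}.$$

Write $F(i,j)=\log_QM_{i,j}$. For large $Q$ it follows that

$$F(i,j)\le\tfrac32s+3+\tfrac12\big(F(i+s,j)+F(i,j+s)\big). \tag{5}$$

At an exceptional site with $i+j<N$, (5) holds with $s=1$. This is because (P) and (L) give $M_{i,j}\lesssim Q^2\min\{M_{i+1,j},M_{i,j+1}\}$.

**Step 4: the walk.** Run the walk of Lemma 4 with these step sizes. They sum to $N$, and $F$ vanishes where the walk ends. At most $N/\tau$ steps start at non-exceptional sites. By Cauchy–Schwarz and Lemma 4, the expected number of exceptional sites visited is at most $c_0\tau N/\sqrt{\log N}$, where $c_0$ is absolute.

Taking expectations in (5) gives

$$F(0,0)\le N\Big(\frac32+\frac3\tau+\frac{3c_0\tau}{\sqrt{\log N}}\Big).$$

Choose $\tau$, and then $N$, so that the bracket is at most $\frac32+\frac\varepsilon2$. Since $n\lessapprox Q^{F(0,0)}$ and $Q^N=O(1/\delta)$, the theorem follows. ∎

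## Appendix C: Proof of Theorem 3

We describe the adversary for all $\gamma$ at once. A *hiding set* at scale $\delta\le\frac14$ is a finite set $P$ together with a set $Y(p)$ for each $p\in K$. At most one point of $P$ may be at distance less than $\delta$ from any $Y(p)$. The sets must have the following form.

- If $\gamma>1$, then $P\subset[\frac14,\frac34]^d$ and $Y(p)=\{p\}$.
- If $\gamma=1$ and $d\ge2$, then $P\subset[\frac14,\frac34]^d$ and $Y(p)$ is a line through $p$.
- If $\gamma<1$ and $d\ge2$, then $P\subset[\frac14,\frac34]^{d-1}\times\{0\}$ and $Y(p)$ is the line through $p$ in direction $e_d$.

**Lemma 5.** Let $P$ be a hiding set in which every subset of size at least $|P|/2$ has diameter at least $\sigma\ge4\delta$. For every algorithm and either timing, there is an input satisfying A1 and A2 with

$$C_{\mathsf{OPT}}\le\sqrt d+4\delta T/|P|,\qquad \sum_tf_t(x_t)=\Omega(L\delta T\sigma^2).$$

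Its functions are $O(L/\delta)$-smooth.

*Proof.* Choose $\beta,\beta'\ge0$ with $\beta^2+\beta'^2=1$ as follows. Take $\beta=0$ if $\gamma>1$, take $\beta=\delta/(4\sqrt d)$ if $\gamma=1$, and take $\beta'=\gamma/2$ if $\gamma<1$. In every case $\beta'<\gamma$.

Let $u(p)$ be a unit vector along $Y(p)$, equal to $e_d$ if $\gamma<1$ and arbitrary if $\gamma>1$. At the point $p$ the adversary reports the value and vector

$$v=L\beta'\delta/8,\qquad g=\tfrac L2\beta\,u(p).$$

These reports determine all the points $p_t$ and $x_t$. We now choose functions consistent with them.

*The offline path.* Say that $y\in P$ is *hit* in round $t$ if $\operatorname{dist}(y,Y(p_t))<\delta$. At least half of the points of $P$ are hit at most $2T/|P|$ times, and two of these are at least $\sigma$ apart. One of the two, called $y$, satisfies $\|x_t-y\|\ge\sigma/2$ in at least half of the rounds.

Put $y_t=y$ unless $y$ is hit in round $t$. In that case obtain $y_t$ by moving $y$ directly away from $Y(p_t)$ until its distance is $\delta$. When $Y(p_t)$ is a line, this move is perpendicular to it. The path $(y_t)$ stays in $K$ and has length at most $\sqrt d+4\delta T/|P|$.

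*The gradients.* Let $\omega$ be the unit vector from $y_t$ toward the nearest point of $Y(p_t)$, and put $\nu=\beta u(p_t)+\beta'\omega$. Then $\|\nu\|=1$ and

$$\langle\nu,p_t-y_t\rangle\ge\beta\langle u(p_t),p_t-y_t\rangle+\beta'\delta\ge\beta'\delta/2. \tag{6}$$

For the last inequality, the term containing $\beta$ is nonnegative when $\gamma\ne1$. When $\gamma=1$ it is at least $-\delta/4$, while $\beta'\ge\frac12$.

*The functions.* Let $\psi(z)$ equal $0$ for $z\le-1$, $(z+1)^2/2$ on $[-1,0]$, and $z+\frac12$ for $z\ge0$. Put

$$\rho(x)=\frac v{2d}\|x-y_t\|^2,\qquad b=v-\rho(p_t)\in[v/2,v],\qquad G=\tfrac L2\nu-\nabla\rho(p_t),$$

and define

$$f_t(x)=\rho(x)+2b\,\psi\Big(\frac{\langle G,x-p_t\rangle}{2b}\Big).$$

This function is convex, nonnegative and $O(L/\delta)$-smooth, and $\|\nabla f_t\|\le L/2+2v\le L$ on $K$. It has $f_t(p_t)=v$ and $\nabla f_t(p_t)=\frac L2\nu$, so A2 holds with $\alpha=\beta'L/2$.

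By (6), $\langle G,p_t-y_t\rangle\ge2v-2\rho(p_t)=2b$. Thus $f_t(y_t)=0$, which gives A1 and the bound on $C_{\mathsf{OPT}}$. Finally, $f_t(x_t)\ge\rho(x_t)\ge v\sigma^2/(32d)$ in at least half of the rounds. ∎

It remains to construct a large hiding set for $\gamma=1$. We use the trace idea of [12], arranged so that the points form a Cartesian product. The product structure supplies a line through every point of the square, including points far from $P$.

Fix a totally real number field of degree $q\ge3$, viewed inside $\mathbb R$. The real subfields of cyclotomic fields give arbitrarily large $q$. Let $\mathcal O(H)$ be the set of its algebraic integers whose conjugates all have absolute value at most $H$. The integers form a lattice in $\mathbb R^q$, so $|\mathcal O(H)|\asymp H^q$ for large $H$. Constants may depend on the field.

Traces of algebraic integers are integers. By pigeonholing there are sets

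- $A\subseteq\mathcal O(H)$ on which $\operatorname{Tr}(a^2)$ is constant, with $|A|\gtrsim H^{q-2}$;
- $B\subseteq\mathcal O(H^2)$ on which $\operatorname{Tr}(b)$ is constant, with $|B|\gtrsim H^{2q-2}$.

For distinct $(a,b),(a',b')\in A\times B$, put $z=b'-b-a(a'-a)$. If $a=a'$, then $z=b'-b\ne0$. Otherwise

$$\operatorname{Tr}(z)=\operatorname{Tr}(a^2-aa')=\tfrac12\operatorname{Tr}\big((a-a')^2\big)>0,$$

so again $z\ne0$. The conjugates of $z$ have absolute value at most $4H^2$, and their product is a nonzero integer. Hence $|z|\ge(4H^2)^{1-q}$.

Let $\delta=\frac14(4H^2)^{-q}$, and set $P=A'\times B'$, where

$$A'=\tfrac12+\frac A{4H},\qquad B'=\tfrac12+\frac B{4H^2}.$$

Through the point coming from $(a,b)$, draw the line of slope $a/H\in[-1,1]$. Every other point of $P$ is at vertical distance at least $4\delta$ from this line, and so at distance at least $2\sqrt2\,\delta$.

For $p\in[0,1]^2$, define $Y(p)$ by the first rule that applies.

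1. If the abscissa of $p$ is at least $\delta$ from $A'$, take the vertical line through $p$.
2. If the ordinate of $p$ is at least $\delta$ from $B'$, take the horizontal line through $p$.
3. Otherwise $p$ is within $\sqrt2\,\delta$ of a point of $P$. Take the line through $p$ parallel to that point's line.

In each case at most one point of $P$ is closer than $\delta$ to $Y(p)$. For $d>2$, take the product of $P$ with a grid of spacing $2\delta$ in $[\frac14,\frac34]^{d-2}$, and keep the extra coordinates constant along each line.

We obtain a hiding set with $|P|\gtrsim\delta^{-\lambda}$, where $\lambda=d-\frac12-\frac2q$. Any half of it uses at least $|B|/2$ ordinates, and these are $4\delta$-separated. So we may take $\sigma\asymp\delta^{1/q}$.

Choose $H$ so that $\delta=T^{-1/(\lambda+1)}$. Lemma 5 gives $C_{\mathsf{OPT}}=O(1)$ and hitting cost

$$\Omega\big(L\delta^{-\lambda+2/q}\big)=\Omega\big(LT^{(\lambda-2/q)/(\lambda+1)}\big).$$

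The exponent of $T$ tends to $(2d-1)/(2d+1)$ as $q\to\infty$. ∎

## Appendix D: Proof of Theorem 4

We first show that after pass $j$, only $O(2^{\kappa j})$ dyadic cubes of side $2^{-j}$ contain a survivor. This is immediate when $\kappa=d$.

Let $\gamma<1$ and $\vartheta=\arccos\gamma$, and fix a finite $\vartheta/2$-net of directions. Each cube that still has a survivor was queried in pass $j$. Assign it a net direction $e$ within $\vartheta/2$ of the axis of its cone.

For each $e$, cover the unit cube by $O(2^{(d-1)j})$ prisms parallel to $e$, with cross-sections of side $2^{-j}$. Suppose two query points assigned to $e$ lie in one prism and are more than $C2^{-j}$ apart, for a large constant $C=C(d,\gamma)$. Then the cone of the rear point contains the whole dyadic cube of the front point, so that cube has no survivor. This contradiction shows that each prism accounts for $O(1)$ cubes, which proves the claim.

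It follows that, for every $i\le j$, the queries of pass $j$ lie in $O(2^{\kappa i})$ dyadic cubes of side $2^{-i}$. By the depth-first order, the path of this pass has length

$$O\Big(\sum_{i\le j}2^{(\kappa-1)i}\Big).$$

A query of width at least $\sqrt d\,2^{-i}$ empties its cube of side $2^{-i}$, so the pass has $O(2^{\kappa i})$ such queries. It has $O(2^{\kappa j})$ queries in all. The sum of its widths therefore obeys the same bound as its length.

Summing over the passes gives $W,V=O(k^{\kappa-1})$ if $\kappa\ge2$, and $W,V=O(\log^2(2k))$ if $\kappa=1$. Apply Lemma 1 with $k\asymp T^{1/(\kappa+1)}$ in the first case and $k\asymp\sqrt T/\log T$ in the second. ∎

## Appendix E: Proof of Theorem 5

Let $\delta=T^{-1/(\kappa+1)}$. Let $P$ be a grid of spacing $2\delta$ in $[\frac14,\frac34]^d$ if $\gamma>1$, and in $[\frac14,\frac34]^{d-1}\times\{0\}$ if $\gamma<1$. This is a hiding set with $|P|\asymp\delta^{-\kappa}$, and any half of it has diameter $\Omega(1)$. Lemma 5 gives $C_{\mathsf{OPT}}=O(1)$ and hitting cost $\Omega(L\delta T)=\Omega(LT^{\kappa/(\kappa+1)})$. ∎
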